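# Polynomial-Time Convergence of Gradient Descent to Neural Collapse with Unconstrained Features and Unequal Weight Decays

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of iterations that gradient descent needs to reach neural collapse (NC) in the balanced unconstrained feature model with the cross-entropy loss. The method uses one step size for all variables, injects no noise, and starts from Gaussian classifiers and small Gaussian features. We assume that the classifier and feature weight decays $\lambda_W,\lambda_H$ differ, and write $\lambda=\sqrt{\lambda_W\lambda_H}$.

With a step size equal to a small multiple of the inverse objective value, relative accuracy $\epsilon$ takes $O(\log(1/\epsilon))$ iterations with high probability. The prefactor is polynomial in the problem dimensions and in $\log(1/\lambda)$, when the ratio of the weight decays is fixed and $\lambda$ stays away from the level at which the solution vanishes. For $\lambda_W<\lambda_H$ and $K$ classes, this holds in every feature dimension $d\ge K-1$. For $\lambda_W>\lambda_H$, it requires a trained bias, $d\ge 2K-1$, and a lower bound on $\lambda$. In the scaling $\lambda_W=n\lambda_H$, with $n\ge2$ samples per class, that bound allows $\lambda$ to be exponentially small in the sample size. In contrast, step sizes that stay bounded as $\lambda\to0$ need order $1/\lambda$ iterations.

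## 1. Introduction

Late in the training of a deep classifier, the last-layer features of each class concentrate at their mean, the means form a simplex equiangular tight frame, and the classifiers align with the means. This phenomenon is called *neural collapse* (NC) [14].

**NC under the unconstrained feature model.** The unconstrained feature model [5, 13] treats the features as free variables. For $K\ge2$ classes with $n$ samples each and $N=nK$, the cross-entropy (CE) problem is

$$
\min_{W\in\mathbb R^{d\times K},\,H\in\mathbb R^{d\times N},\,b\in\mathbb R^K}F(W,H,b):=L(W^TH+b\mathbf 1^T)+\frac{\lambda_W}{2}\|W\|_F^2+\frac{\lambda_H}{2}\|H\|_F^2. \tag{1}
$$

Here $L(Z)=\frac1N\sum_{j}\big(\log\sum_l e^{Z_{lj}}-Z_{y_jj}\big)$, and $y_j$ is the label of sample $j$. In the *bias-free* problem, $b$ is fixed at $0$.

The global minimizers are NC solutions, and for $d>K$ the other critical points are strict saddles [19]. Randomly initialized gradient descent avoids strict saddles almost surely [11]. On general objectives, however, it can take exponential time to pass them [4], unless noise is injected [9].

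**Convergence rates for NC.** Wang, Liu, Yaras, Balzano and Qu [16] asked how fast gradient descent finds an NC solution. They established a local error bound, and hence local linear convergence, for the squared loss and for the bias-free CE loss with $K=2$. Their constants depend on the weight decays in an unspecified way, and their analysis does not bound the time needed to come near a solution. In experiments with a line search and $\lambda_W=n\lambda_H$, they observed linear convergence regardless of the regularization level.

Ji et al. [8] show that unregularized CE gradient flow approaches KKT points of a max-margin problem. Garrod, Keating and Thrampoulidis [6] prove that gradient flow reaches NC when $K$ is a power of two and the initialization is diagonal in a Hadamard basis. To our knowledge, no earlier work gives a polynomial iteration bound for unperturbed, randomly initialized gradient descent on (1) for general $K$.

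**Escaping saddles by volume growth.** Near a low-rank saddle, weight decay can shrink an unused direction exponentially in the elapsed time. Each escape could then take longer than the whole preceding run. We control this through the volume spanned by the dominant directions of $[W,H]$. Its logarithm grows at a rate given by the optimality gap, because all nonzero singular values of an NC solution are equal. The condition $\lambda_W\ne\lambda_H$ supplies a spectral gap that lets us follow these directions, using the following result.

**Fact 1 (Davis and Kahan [2]).** *Let $M,M'$ be symmetric with no eigenvalue in an open interval of length $g$. Let $S,S'$ project onto their eigenspaces above that interval. Then $\|S-S'\|\le2\|M-M'\|/g$.*

Several ingredients come from earlier work:

- Our log-volume is a non-diagonal counterpart of the Kullback–Leibler Lyapunov function of [6].
- Following a slowly moving eigenspace is the idea of the adiabatic theorem [10].
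- The first phase of our analysis uses the conserved imbalance between two layers [3, 12], in the form of a propagator that preserves an indefinite quadratic form [18]. Those works have no weight decay.
- Step sizes inversely proportional to the loss are known to accelerate convex logistic regression [1, 15]. For its regularized version, large constant steps give a complexity of roughly $\lambda^{-1/2}$ [17].

**Contributions of this work.** For $\lambda_W\neq\lambda_H$, we prove a global iteration bound from a Gaussian initialization with small features (Theorem 2). It is polynomial in $K$, $n$, $d$ and $\log(1/\lambda)$ under the conditions given in the abstract. For $\lambda_W=n\lambda_H$ with a bias, one polynomial bound holds over an exponentially wide range of $\lambda$ (Corollary 3). The same corollary gives linear convergence of the NC metrics. All proofs are in the Appendix.

## 2. Main Results

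We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\theta=(W,H,b)$. Let

$$
P^\perp=\mathbf 1\mathbf 1^T/K,\qquad P=I_K-P^\perp,\qquad Y=\mathbf 1_n^T\otimes I_K,\qquad E=Y^T/\sqrt n,
$$

so that $Y$ is the label matrix and $E^TE=I_K$. Set

$$
\lambda=\sqrt{\lambda_W\lambda_H},\qquad \mu=\min\{\lambda_W,\lambda_H\},\qquad \nu=\max\{\lambda_W,\lambda_H\},\qquad g=\nu-\mu .
$$

We assume throughout that $0<\lambda<1/(K\sqrt n)$, since for larger $\lambda$ the solution is zero. Define

$$
a=\log\Big(\frac1{\sqrt n\,\lambda}-K+1\Big)>0,\qquad Z^*=a\sqrt n\,PE^T,\qquad R^*=\lambda PE^T=-\nabla L(Z^*).
$$

Thus $a$ is essentially $\log(1/\lambda)$ for small $\lambda$. We normalize $\mathbf 1^Tb=0$, which gradient descent preserves. The following description of the optimal set $\mathcal X$ is known [16, 19], and we record it in the form that we need.

**Proposition 1.** *Let $d\ge K-1$ and $\varkappa=\sqrt{\lambda_W/\lambda_H}$. With or without the bias, the optimal value is $F^*=L(Z^*)+\lambda a\sqrt n(K-1)$, and*

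$$
\mathcal X=\{(W,\ \varkappa WE^T,\ 0):\ W^TW=(a\sqrt n/\varkappa)P\}.
$$

*Moreover, with $Z=W^TH+b\mathbf 1^T$ and $\mathcal B(Z)=L(Z)-L(Z^*)+\langle R^*,Z-Z^*\rangle\ge0$,*

$$
F(\theta)-F^*=\mathcal B(Z)+\frac{\lambda_H}2\|H-\varkappa WPE^T\|_F^2+\frac{\lambda_W}2\|WP^\perp\|_F^2. \tag{2}
$$

### 2.1. Global Convergence

We study the iteration

$$
\theta_{k+1}=\theta_k-\eta_k\nabla F(\theta_k),\qquad \theta_0=(W_0,\ \sigma\hat H_0,\ 0), \tag{3}
$$

where $W_0$ and $\hat H_0$ have independent standard Gaussian entries. Write $F_k=F(\theta_k)$. For a failure probability $\delta\in(0,1)$, let $\Pi$ be any number satisfying

$$
\Pi\ \ge\ N+d+a+\frac1a+\frac\nu\mu+\frac\nu g+\frac1\delta .
$$

We treat two settings.

- **(A)** $\lambda_W<\lambda_H$ and $d\ge K-1$, with or without the bias. Put $\beta=0$.
- **(B)** $\lambda_W>\lambda_H$ and $d\ge2K-1$, with the bias. Put $\beta=a\lambda/(K\sqrt n\,g)$.

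**Theorem 2.** *There is an absolute constant $C$ with the following property. In setting (A) or (B), let $T=\Pi^{C(1+\beta)}$, and suppose that*

$$
e^{-\Pi}\le\sigma\le T^{-2},\qquad 0<\eta_kF_k\le T^{-2}\quad\text{for all }k. \tag{4}
$$

*Then, with probability at least $1-\delta$, for all $\epsilon\in(0,1)$,*

$$
F_k-F^*\le\epsilon F^*\qquad\text{whenever}\qquad\sum_{j<k}\eta_jF_j\ge T\log(e/\epsilon).
$$

We make three remarks. First, the range for $\sigma$ is nonempty once $\Pi$ is a large enough fixed power of its lower bound. Second, the steps may be chosen by any rule that respects (4). The choice $\eta_k=T^{-2}/F_k$ is gradient descent with a constant step size on $\log F$. Third, we have not optimized $C$.

Let $\Sigma_W$ and $\Sigma_B$ be the within-class and between-class covariances of the features, and let $\bar H$ hold the centered class means. Define $\mathcal{NC}_1=\operatorname{tr}(\Sigma_W\Sigma_B^\dagger)/K$. Let $\mathcal{NC}_2$ and $\mathcal{NC}_3$ be the Frobenius distances from $W^TW/\|W^TW\|_F$ and $W^T\bar H/\|W^T\bar H\|_F$ to $P/\sqrt{K-1}$.

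**Corollary 3.** *Under the assumptions of Theorem 2, take $\eta_k=T^{-2}/F_k$ and $\epsilon\le1/T$. With probability at least $1-\delta$, every $k\ge T^3\log(e/\epsilon)$ satisfies*

$$
F_k-F^*\le\epsilon F^*,\qquad \operatorname{dist}^2(\theta_k,\mathcal X)\le T\epsilon,\qquad \mathcal{NC}_1\le T\epsilon,\qquad \mathcal{NC}_2+\mathcal{NC}_3\le T\sqrt\epsilon .
$$

*In particular, suppose that the bias is trained, $d\ge2K-1$, and $\lambda_W=n\lambda_H$ with $n\ge2$. Then $\beta=a/(K(n-1))$. One choice of $\sigma$ and of the step constant gives the bound $\operatorname{poly}(N,d,1/\delta)\log(e/\epsilon)$ for every $\lambda$ with $1\le a\le N$, that is, for*

$$
\frac{1}{\sqrt n\,(e^N+K-1)}\le\lambda\le\frac1{\sqrt n\,(e+K-1)} .
$$

When $\lambda_W>\lambda_H$, the bias and the exponent $\beta$ are needed only for the last part of the descent.

**Theorem 4.** *Let $\lambda_W>\lambda_H$ and $d\ge2K-1$, with or without the bias. Suppose that (4) holds with $T=\Pi^C$. Then, with probability at least $1-\delta$, we have $F_k\le\frac K{K-1}F^*$ whenever $\sum_{j<k}\eta_jF_j\ge T$.*

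### 2.2. Dependence on the Step Size

The logarithmic dependence on $\lambda$ requires steps that grow as the objective falls. Near the solution set, an ordinary line search finds such steps.

**Proposition 5.** *Let $d\ge K-1$, with or without the bias. Here $\lambda_W=\lambda_H$ is allowed, and the term $\nu/g$ is dropped from $\Pi$.*

*(i) If $\eta_k\le\bar\eta\le1/(2\lambda_W)$ for all $k$, then*

$$
F_k-F^*\ge\tfrac{\lambda_W}2\,e^{-4\bar\eta\lambda_Wk}\,\|W_0P^\perp\|_F^2 .
$$

*(ii) Suppose that $F_k-F^*\le\lambda\Pi^{-C}$. Choose $\eta_k$ by halving any trial step of size at least $1/F_k$ until $F_{k+1}\le F_k-\frac{\eta_k}2|\nabla F(\theta_k)|^2$. Then $F_{k+1}-F^*\le(1-\Pi^{-C})(F_k-F^*)$.*

By (i), steps bounded by $\bar\eta$ need order $(\bar\eta\lambda_W)^{-1}\log(1/\epsilon)$ iterations as $\epsilon\to0$.

## 3. Relation to Experimental Results

We report no new experiments. The unconstrained-feature experiments of [16] use $K=n=10$, $d=20$ and $\lambda_W=n\lambda_H$. When the bias is trained, these parameters fall under setting (B). For their values $\lambda_W=5\times10^{-4}$ and $\lambda_H=5\times10^{-5}$, we have $a\approx7.6$ and $\beta<0.1$.

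Corollary 3 and Proposition 5(ii) account for the weak dependence on the regularization level that they observed with the CE loss. Our bound on $\mathcal{NC}_1$ also decays twice as fast as our bounds on the other two metrics, in line with their observations. Our global guarantee does require (4), so it covers an unrestricted line search only in the final phase.

## 4. Conclusions

For unequal weight decays and small initial features, we gave a global iteration bound for gradient descent on the CE unconstrained feature model. In setting (A), and in setting (B) with bounded $\beta$, it is polynomial in the dimensions and in $\log(1/\lambda)$. Three cases remain open: equal weight decays, exact convergence for the bias-free problem with $\lambda_W>\lambda_H$, and initial features of arbitrary size. We also do not know whether the dependence on $\beta$ is necessary.

## References

[1] K. Axiotis and M. Sviridenko. Gradient descent converges linearly for logistic regression on separable data. *ICML*, 2023.

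[2] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 7(1):1–46, 1970.

[3] S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

[4] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.

[5] C. Fang, H. He, Q. Long, and W. J. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. *PNAS*, 118(43), 2021.

[6] C. Garrod, J. P. Keating, and C. Thrampoulidis. Diagonalizing the softmax: Hadamard initialization for tractable cross-entropy dynamics. arXiv:2512.04006, 2025.

[7] R. Ge, C. Jin, and Y. Zheng. No spurious local minima in nonconvex low rank problems: A unified geometric analysis. *ICML*, 2017.

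[8] W. Ji, Y. Lu, Y. Zhang, Z. Deng, and W. J. Su. An unconstrained layer-peeled perspective on neural collapse. *ICLR*, 2022.

[9] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

[10] T. Kato. On the adiabatic theorem of quantum mechanics. *J. Phys. Soc. Japan*, 5:435–439, 1950.

[11] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

[12] H. Min, S. Tarmoun, R. Vidal, and E. Mallada. On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. *ICML*, 2021.

[13] D. G. Mixon, H. Parshall, and J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.

[14] V. Papyan, X. Y. Han, and D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 117(40):24652–24663, 2020.

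[15] S. Vaswani and R. Babanezhad. Armijo line-search can make (stochastic) gradient descent provably faster. *ICML*, 2025.

[16] P. Wang, H. Liu, C. Yaras, L. Balzano, and Q. Qu. Linear convergence analysis of neural collapse with unconstrained features. *OPT Workshop at NeurIPS*, 2022.

[17] J. Wu, P. Marion, and P. Bartlett. Large stepsizes accelerate gradient descent for regularized logistic regression. arXiv:2506.02336, 2025.

[18] S. Zhang and G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

[19] Z. Zhu, T. Ding, J. Zhou, X. Li, C. You, J. Sulam, and Q. Qu. A geometric analysis of neural collapse with unconstrained features. *NeurIPS*, 2021.

## Appendix

### A. Preliminaries

**Conventions.** We write $A\lesssim B$ if $A\le\Pi^cB$ for an absolute constant $c$ that does not depend on $C$. We write $A\asymp B$ if $A\lesssim B\lesssim A$. The constant $C$ is chosen last.

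Put $\alpha=T^{-2}$. A quantity that is $\lesssim\alpha T$ is called *negligible*. For large $C$, it is smaller than any prescribed fixed power of $1/\Pi$.

At $Z^*$, each wrong class has softmax probability $\sqrt n\lambda$, and the correct class has probability at least $1/K$. Together with the definition of $\Pi$, this gives

$$
\mu\asymp\nu\asymp g\asymp F^*\asymp\lambda,\qquad a\asymp1,\qquad\log(1/\lambda)\lesssim1 .
$$

We may assume that $\sum_k\eta_k=\infty$, since a statement about $\theta_k$ does not involve later steps.

**The initialization.** Regard $W_0P$ as a map on $\mathbf 1^\perp$. Then $W_0P$ and $[W_0P,\hat H_0E]$ are standard Gaussian matrices with $K-1$ and $2K-1$ columns.

The least singular value of a matrix with $p\le d$ columns is at least $p^{-1/2}$ times the least distance from a column to the span of the others. For a Gaussian matrix, each such distance stochastically dominates $|\mathcal N(0,1)|$. By a union bound and Markov's inequality, with probability at least $1-\delta$,

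$$
\|W_0\|_F+\|\hat H_0\|_F\lesssim1,\qquad s_{\min}(W_0P)\gtrsim1,\qquad s_{\min}([W_0P,\hat H_0E])\gtrsim1\ \text{ if }d\ge2K-1. \tag{5}
$$

The rest of the argument is deterministic on this event. In particular, $F_0\lesssim1$.

**The iteration as a linear system.** Let $Q$ be the columnwise softmax of $Z$, and let $R=-\nabla L(Z)=(Y-Q)/N$. Then $\mathbf 1^TR=0$, and

$$
\nabla_WF=\lambda_WW-HR^T,\qquad\nabla_HF=\lambda_HH-WR,\qquad\nabla_bF=-R\mathbf 1 .
$$

The rows of $U_k=[W_kP,H_k]$ lie in $\mathbf 1^\perp\oplus\mathbb R^N$. On that space,

$$
U_{k+1}=U_k(I+\eta_kM_k),\qquad M_k=\begin{bmatrix}-\lambda_WI&R_k\\R_k^T&-\lambda_HI\end{bmatrix}. \tag{6}
$$

**Proof of Proposition 1.** We have $\langle R^*,Z^*\rangle=\lambda a\sqrt n(K-1)$. Since $R^*\mathbf 1=0$, we also have $\langle R^*,Z\rangle=\lambda\langle H,WPE^T\rangle$. Completing the square gives (2).

The term $\mathcal B(Z)$ vanishes exactly when $PZ=Z^*$. If the other two terms in (2) vanish, this condition reads $\varkappa W^TWE^T+b\mathbf 1^T=Z^*$ with $W=WP$. Multiplying by $\mathbf 1$ gives $b=0$, and then $\varkappa W^TW=a\sqrt nP$. Such a $W$ exists because $d\ge K-1$. ∎

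**Lemma 6.** *(i) Let $|\theta|\lesssim1$, and let $\eta F(\theta)$ be below a sufficiently small fixed power of $1/\Pi$. Then $\|M\|\lesssim F(\theta)$, and $\theta^+=\theta-\eta\nabla F(\theta)$ satisfies*

$$
F(\theta^+)\le F(\theta)-\tfrac\eta2|\nabla F(\theta)|^2,\qquad\|R^+-R\|\lesssim F(\theta)\,\eta|\nabla F(\theta)|. \tag{7}
$$

*(ii) If the iterates (3) satisfy $|\theta_j|\lesssim1$ for all $j\le k$, then $\|R_k(I-EE^T)\|\lesssim\sigma F_k$.*

*(iii) If $F(\theta)\lesssim\lambda$, then $|\theta|\lesssim1$.*

*Proof.* Consider a sample with label $y$ and softmax vector $q$. Its loss is at least $1-q_y$. The Hessian of its loss is the quadratic form $v\mapsto\operatorname{Var}_q(v)\le2(1-q_y)|v|^2$. If its logits change by at most $1$, each probability changes by a factor of at most $e^2$. Hence $\|\nabla L\|_F$ and $\|\nabla^2L\|$ are $\lesssim F(\theta)$ at all logits within entrywise distance $1$ of $Z$.

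(i) Since $\nu\lesssim F^*\le F(\theta)$, both $\|M\|$ and $|\nabla F(\theta)|$ are $\lesssim F(\theta)$. The logits therefore move by at most $1$ on the segment $[\theta,\theta^+]$, and $\|\nabla^2F\|\lesssim F(\theta)$ there. Both inequalities in (7) follow.

(ii) For samples $i,i'$ of the same class, the corresponding columns of $R$ satisfy $R_i-R_{i'}=-N^{-1}AW^T(h_i-h_{i'})$. Here $A\succeq0$ is the Hessian of the sample loss, averaged between the two logit vectors. One step multiplies $h_i-h_{i'}$ by

$$
(1-\eta\lambda_H)I-\eta N^{-1}WAW^T .
$$

While $|h_i-h_{i'}|\lesssim\sigma$, we have $\|A\|\lesssim F$, so this symmetric matrix has spectrum in $[0,1]$. By induction, $|h_i-h_{i'}|$ never increases. Hence $|R_i-R_{i'}|\lesssim\sigma F_k$, which proves (ii).

(iii) We have $\|W\|_F^2+\|H\|_F^2\le2F/\mu\lesssim1$. The loss of sample $j$ is at most $NF\lesssim1$ and at least $Z_{lj}-Z_{y_jj}$. Thus $b_l-b_{l'}\lesssim1$ for all $l,l'$. Since $\mathbf 1^Tb=0$, this gives $|b|\lesssim1$. ∎

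The next lemma handles the final phase. Its last step uses a standard identity for factorized problems; see, e.g., [7].

**Lemma 7.** *There is a level $\Delta\asymp\lambda$, with $\Delta\le\lambda a\sqrt n$, such that $F(\theta)-F^*\le\Delta$ implies*

$$
\operatorname{dist}^2(\theta,\mathcal X)\lesssim(F-F^*)/\lambda,\qquad|\nabla F|^2\gtrsim\lambda(F-F^*).
$$

*Proof.* Put $\xi=(F-F^*)/\lambda$ and $\omega=\max_{j,\,l\ne y_j}|Z_{y_jj}-Z_{lj}-a|$.

Suppose first that $\omega\le1$. Between $Z^*$ and $Z$, all probabilities stay within a factor $e^2$ of their values at $Z^*$. Since $\operatorname{Var}_q(v)\ge q_yq_l(v_l-v_y)^2$, we obtain $\mathcal B(Z)\gtrsim\lambda\omega^2$. The Hessian upper bound also gives $\|R-R^*\|\lesssim\lambda\omega$.

If $\omega>1$, convexity gives $\mathcal B(Z)\gtrsim\lambda$, which we exclude by taking $\Delta$ small. Therefore (2) yields

$$
\|PZ-Z^*\|+\|H-\varkappa WPE^T\|+\|WP^\perp\|\lesssim\sqrt\xi,\qquad\|R-R^*\|\lesssim\lambda\sqrt\xi .
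$$

Together with Lemma 6(iii), this gives

$$
\|\varkappa PW^TWPE^T+b\mathbf 1^T-Z^*\|\lesssim\sqrt\xi .
$$

Multiplying by $\mathbf 1$ shows that $|b|\lesssim\sqrt\xi$, and then $\|\varkappa PW^TWP-a\sqrt nP\|\lesssim\sqrt\xi$. Replace the $K-1$ singular values of $WP$ by $(a\sqrt n/\varkappa)^{1/2}$. This produces a point $\theta^*\in\mathcal X$ for which $D=\theta-\theta^*$ satisfies $|D|\lesssim\sqrt\xi$.

Now $D_W^TH+W^TD_H=W^TH-W^{*T}H^*+D_W^TD_H$. Using this identity, the convexity of $L$, and $\|R^*\|=\lambda$, we get

$$
\begin{aligned}
\langle\nabla F,D\rangle&\ge F-F^*-\langle R,D_W^TD_H\rangle+\tfrac{\lambda_W}2\|D_W\|_F^2+\tfrac{\lambda_H}2\|D_H\|_F^2\\
&\ge\lambda\xi-\|R-R^*\|\,|D|^2 .
\end{aligned}
$$

The last term is $\lesssim\lambda\xi^{3/2}$, so it is at most $\lambda\xi/2$ for small $\Delta$. Hence $|\nabla F|\gtrsim\lambda\sqrt\xi$. ∎

### B. The Fitting Phase

We first show that the objective falls to the scale of $\lambda$ while $U_k$ stays nondegenerate. For $c\in\mathbb R^d$, write $c^TU_k=(w,h)$.

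**Lemma 8.** *There is an index $k_1$ such that $F_{k_1}\lesssim\lambda$, $\sum_{j<k_1}\eta_jF_j\lesssim1$, and $|\theta_j|\lesssim1$ for $j\le k_1$. At $k_1$, the following hold.*

*(i) On some $(K-1)$-dimensional subspace of $\mathbb R^d$, we have $|h|\le|w|$ and $|w|\gtrsim|c|$.*

*(ii) If $d\ge2K-1$, then on some $K$-dimensional subspace we have $w=0$, $|h(I-EE^T)|\lesssim|hE|$, and $|hE|\gtrsim\sigma|c|$.*

*Proof.* Define

$$
M_k^0=\begin{bmatrix}0&R_kEE^T\\EE^TR_k^T&0\end{bmatrix},\qquad\Phi_0=I,\qquad\Phi_{k+1}=\Phi_k\exp(\eta_kM_k^0).
$$

With $J=\operatorname{diag}(I,-I)$, we have $\Phi_kJ\Phi_k^T=\Phi_k^TJ\Phi_k=J$. Consequently $\|\Phi_k^{-1}\|=\|\Phi_k\|$. If $\Phi_k^{\rm top}$ is the first block row of $\Phi_k$, then $\Phi_k^T\Phi_k=2(\Phi_k^{\rm top})^T\Phi_k^{\rm top}-J$. Therefore

$$
\|\Phi_k\|\le1+\sqrt2\,\|\Phi_k^{\rm top}\|. \tag{8}
$$

Define $X_k$ by $I+\eta_kM_k=(I+X_k)\exp(\eta_kM_k^0)$. Then

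$$
U_k=U_0\Psi_k\Phi_k,\qquad\Psi_0=I,\qquad\Psi_{k+1}=\Psi_k(I+\Phi_kX_k\Phi_k^{-1}).
$$

We fix constants in the following order:

$$
s=\tfrac12s_{\min}(W_0P),\qquad p_0=\frac{2\sqrt N(1+NF_0)}s,\qquad B=|\theta_0|+2p_0\log\frac{F_0}{F^*},
$$

$$
T_1=2p_0^2\log\frac{F_0}{F^*},\qquad p_1=2+B/s .
$$

The numbers $p_0,B,T_1,p_1$ are all $\lesssim1$. Let $\Lambda$ be a sufficiently large fixed power of $\Pi$, and let $k_1$ be the first index with $F_{k_1}\le\Lambda\lambda$. We prove by induction that, for $k\le k_1$,

$$
|\theta_k|\le B,\qquad\sum_{j<k}\eta_jF_j\le T_1,\qquad\|\Phi_k\|\le p_1,\qquad s_{\min}(W_kP)\ge s. \tag{9}
$$

This is clear for $k=0$. Suppose that it holds up to some $k<k_1$.

*The gradient is large.* A sample loss $\ell$ satisfies $\ell\le(1+\ell)(1-e^{-\ell})$ and $\ell\le NF_0$. Hence $L\le\sqrt N(1+NF_0)\|R\|_F$. For $j\le k$ and large $\Lambda$, it follows that

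$$
|\nabla F(\theta_j)|\ge s\|R_j\|_F-\nu B\ge\frac2{p_0}(F_j-\nu B^2)-\nu B\ge\frac{F_j}{p_0}.
$$

By (7),

$$
\log F_j-\log F_{j+1}\ge\frac{\eta_j|\nabla F(\theta_j)|}{2p_0}\ge\frac{\eta_jF_j}{2p_0^2}.
$$

Summing over $j\le k$ proves the first two bounds in (9) at $k+1$.

*The propagator is bounded.* Lemma 6 gives $\|X_j\|\lesssim\eta_jF_j(\Lambda^{-1}+\alpha)$ for $j\le k$, with a constant independent of $\Lambda$. Thus $\|\Psi_{k+1}-I\|$ can be made smaller than any prescribed fixed power of $1/\Pi$.

For $w_0\in\mathbf 1^\perp$, let $c$ be the minimum-norm solution of $c^TW_0P=w_0$. Then $|c|\le|w_0|/(2s)$ and $|c^TH_0|\lesssim\sigma|w_0|$. Hence

$$
c^TU_{k+1}=\big((w_0,0)+x'\big)\Phi_{k+1}\qquad\text{with }|x'|\le|w_0|/10 .
$$

This gives $\|\Phi^{\rm top}_{k+1}\|\le B/(2s)+\|\Phi_{k+1}\|/10$, and (8) yields $\|\Phi_{k+1}\|\le p_1$.

Since $\Phi_{k+1}$ preserves the form $J$, the vector $c^TU_{k+1}=(w,h)$ satisfies $|w|^2-|h|^2\ge0.8|w_0|^2$. This proves the last bound in (9) and completes the induction. It also proves (i). The index $k_1$ is finite because $\sum_j\eta_jF_j=\infty$.

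For (ii), take $y\in\mathbf 1^\perp\oplus\mathbb R^K$, and let $c$ be the minimum-norm solution of $c^T[W_0P,H_0E]=y$. By (5), $|c|\lesssim|y|/\sigma$, so $|c^TU_0|\lesssim|y|$.

The matrix $\Phi_{k_1}$ acts on the coordinates $(w,hE)$ by a matrix $\bar\Phi$ with $\|\bar\Phi^{-1}\|\le p_1$, and it fixes the complementary coordinates. Therefore the linear map $y\mapsto c^T[W_{k_1}P,H_{k_1}E]$ equals $(I+X)\bar\Phi$, where $\|X\|\lesssim\|\Psi_{k_1}-I\|$. For large $\Lambda$ we have $\|X\|\le1/2$, so the inverse of this map has norm $\lesssim1$.

Take the preimage of $\{0\}\oplus\mathbb R^K$. On the corresponding vectors $c$, we have $w=0$, $|h|\lesssim|y|\lesssim|hE|$, and $|c|\lesssim|hE|/\sigma$. ∎

By Lemma 6 and induction, for all $k\ge k_1$ the inequalities (7) hold, and

$$
F_k\asymp\lambda,\qquad|\theta_k|\lesssim1,\qquad\|M_k\|\lesssim\lambda,\qquad\eta_k\lambda\lesssim\alpha,\qquad\|R_k(I-EE^T)\|\lesssim\alpha\lambda. \tag{10}
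$$

From now on, we measure time by $t_k=\lambda\sum_{k_1\le j<k}\eta_j$.

### C. Invariant Cones

Split $x=c^TU_k=(w,h)$ as follows.

- If $\lambda_W<\lambda_H$, put $u=w$, $v=h$, and $z_1=z_2=0$.
- If $\lambda_W>\lambda_H$, put $v=w$, $u=hEPE^T$, $z_1=h\mathbf 1\mathbf 1^T/N$, and $z_2=h(I-EE^T)$.

In both cases, weight decay acts at rate $\nu$ on $v$ and at rate $\mu$ on the other parts. In the second case, $z_1$ is the global mean and $z_2$ is the within-class variation. They interact with $v$ through

$$
R^{(1)}=R\mathbf 1\mathbf 1^T/N,\qquad R^{(2)}=R(I-EE^T).
$$

Consider the quadratic form $q=|u|^2-|v|^2-\kappa_1|z_1|^2-\kappa_2|z_2|^2$.

**Lemma 9.** *Let $k'\ge k_1$ and $\kappa_1(k'),\kappa_2(k')\in[-1,1]$. For $k\ge k'$, define*

$$
1+\kappa_i(k+1)=(1+\kappa_i(k))\exp\!\Big(-\frac{4\eta_k\|R_k^{(i)}\|^2}g-2\eta_k^2\|M_k\|^2\Big). \tag{11}
$$

*If $c$ satisfies $q\ge0$ at $k'$, then it satisfies $q\ge0$ at every $k\ge k'$.*

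*Proof.* Write $I+\eta_kM_k=\exp(\eta_kM_k')$. Then $\|M_k'-M_k\|\le\varepsilon:=\eta_k\|M_k\|^2$, and $\varepsilon\le g/4$ by (10). Interpolate step $k$ over a time interval of length $\eta_k$ by

$$
\dot x=xM_k',\qquad\dot\kappa_i=-(1+\kappa_i)\big(4\|R_k^{(i)}\|^2/g+2\varepsilon\big).
$$

The coupling between $u$ and $v$ cancels in $\dot q$, leaving

$$
\dot q\ge-2\mu q+2g|v|^2-2\sum_i(1+\kappa_i)\|R_k^{(i)}\|\,|v||z_i|-\sum_i\dot\kappa_i|z_i|^2-2\varepsilon|x|^2 .
$$

We have $|x|^2=q+2|v|^2+\sum_i(1+\kappa_i)|z_i|^2$. Since $0\le1+\kappa_i\le2$, we also have

$$
2(1+\kappa_i)\|R_k^{(i)}\|\,|v||z_i|\le\frac g2|v|^2+\frac{4(1+\kappa_i)\|R_k^{(i)}\|^2}g|z_i|^2 .
$$

Substituting gives

$$
\dot q\ge-2(\mu+\varepsilon)q+(g-4\varepsilon)|v|^2\ge-2(\mu+\varepsilon)q .
$$

Hence $q$ remains nonnegative. ∎

### D. Volume Growth

We retain the feature coordinates selected by a projector $\Omega$, in one of three ways.

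| Case | Used when | $\Omega$ | Slow part | Fast part | $p$ | Level $\Delta_p$ |
|---|---|---|---|---|---|---|
| (a) | $\lambda_W<\lambda_H$ | $I$ | $w$ | $h$ | $K-1$ | $\Delta$ |
| (b) | $\lambda_W>\lambda_H$ | $EE^T$ | $h\Omega$ | $w$ | $K$ | $\lambda a\sqrt n$ |
| (c) | $\lambda_W>\lambda_H$, with bias | $EPE^T$ | $h\Omega$ | $w$ | $K-1$ | $\Delta$ |

In each case, the slow part ranges over a space of dimension $p$. We call a $p$-dimensional subspace $\mathcal C\subseteq\mathbb R^d$ *aligned at $k$* if, for every $c\in\mathcal C$, the vector $c^TU_k$ satisfies

$$
|\text{fast part}|\le|\text{slow part}|,\qquad|h(I-\Omega)|\lesssim|\text{slow part}| .
$$

**Lemma 10.** *Let $k_1\le k'<k''$. Suppose that $\mathcal C$ is aligned at $k$ and $F_k-F^*\ge\Delta_p$ for all $k'\le k<k''$. Suppose also that $|c^TU_{k'}|\ge\varsigma|c|$ on $\mathcal C$, where $\varsigma\in(0,1]$. Then*

$$
t_{k''}-t_{k'}\lesssim1+\log(1/\varsigma).
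$$

*Proof.* Write $\gamma_k=|\nabla F(\theta_k)|$. Let $\tilde M_k$ be the compression of $M_k$ to $\mathbf 1^\perp\oplus\operatorname{range}\Omega$.

*Step 1: the spectrum.* Let $s_1,\dots,s_{K-1}$ be the singular values of $R_k\Omega$. The singular value decomposition splits $\tilde M_k$ into blocks

$$
\begin{bmatrix}-\mu&s_i\\s_i&-\nu\end{bmatrix}
$$

and scalar blocks. The top $p$ eigenvalues are therefore

$$
\rho(s_i)=\sqrt{s_i^2+g^2/4}-\frac{\mu+\nu}2\ \ge-\mu,\qquad i=1,\dots,K-1,
$$

together with one eigenvalue $-\mu$ in case (b). All other eigenvalues are at most $-\nu$. Let $S_k$ project onto the top eigenspace, and let $\Theta_k$ be the sum of the top $p$ eigenvalues.

The function $\rho$ is convex, with $\rho(\lambda)=0$ and $\rho'(\lambda)=\chi:=2\lambda/(\mu+\nu)$. Also,

$$
\sum_is_i\ge\langle R_k\Omega,PE^T\rangle=\langle R_k,PE^T\rangle .
$$

Hence

$$
\Theta_k\ge\chi\big(\langle R_k,PE^T\rangle-\lambda(K-1)\big)-(p-K+1)\mu .
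$$

Convexity gives $L(Z)-L(Z^*)\le\langle R,Z^*-Z\rangle$. Adding the regularizers, we obtain

$$
F-F^*\le a\sqrt n\big(\langle R,PE^T\rangle-\lambda(K-1)\big)+\tfrac12\langle\nabla_WF,W\rangle+\tfrac12\langle\nabla_HF,H\rangle+\langle\nabla_bF,b\rangle .
$$

In the bias-free problem the last term is absent. Combining the last two displays gives

$$
\Theta_k\ge\frac{\chi\Delta_p}{a\sqrt n}-(p-K+1)\mu-\frac{\chi|\theta_k|}{a\sqrt n}\gamma_k .
$$

In cases (a) and (c), the first two terms sum to $\chi\Delta/(a\sqrt n)\gtrsim\lambda$. In case (b), they sum to $\chi\lambda-\mu=\mu g/(\mu+\nu)\gtrsim\lambda$. So, for some $p_2\lesssim1$,

$$
\Theta_k\ge\lambda/p_2-p_2\gamma_k. \tag{12}
$$

*Step 2: aligned vectors are not orthogonal to the top eigenspace.* The top eigenvector of the $i$-th block is $(1,\,s_i/(\rho(s_i)+\nu))$, and $\rho(s_i)+\nu\ge s_i+g/2$. In slow and fast coordinates, the range of $S_k$ is therefore a graph $\{(u,uG)\}$ with

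$$
1-\|G\|\ge\frac g{2\|R_k\|+g}\gtrsim1 .
$$

Let $y_k=(u,v)$ be the retained part of $c^TU_k$, where $u$ and $v$ now denote its slow and fast parts. For $c\in\mathcal C$ and $k'\le k<k''$, we have $|v|\le|u|$. Hence $\langle y_k,(u,uG)\rangle\ge(1-\|G\|)|u|^2$. Using both alignment conditions,

$$
|y_kS_k|\gtrsim|u|\gtrsim|c^TU_k|. \tag{13}
$$

*Step 3: one iteration.* Let $V_k$ be the $p$-dimensional volume of the image of a unit cube in $\mathcal C$ under the map $c\mapsto y_kS_k$. Put $\hat y=y_k(I+\eta_k\tilde M_k)$. Replacing $y_kS_k$ by $\hat yS_k$ multiplies the volume by the product of $1+\eta_k\rho$ over the top $p$ eigenvalues $\rho$.

By (6),

$$
|y_{k+1}-\hat y|\le\eta_k\|R_k(I-\Omega)\|\,|c^TU_k| .
$$

By (10), $\|R_k(I-\Omega)\|\lesssim\alpha\lambda+\gamma_k$. In case (c), this bound uses $R\mathbf 1=-\nabla_bF$. Fact 1 and (7) give

$$
\|S_{k+1}-S_k\|\le2\|R_{k+1}-R_k\|/g\lesssim\eta_k\gamma_k .
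$$

By (13), it follows that for every $c\in\mathcal C$,

$$
|y_{k+1}S_{k+1}-\hat yS_k|\le e_k|\hat yS_k|,\qquad\text{where }e_k\lesssim\eta_k(\gamma_k+\alpha\lambda)\lesssim\alpha .
$$

This second replacement multiplies the volume by at least $(1-e_k)^p$. We now use (12) and the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. The terms of order $\eta_k\alpha\lambda$ are absorbed into $\eta_k\lambda/p_2$. For some $p_3\lesssim1$, we obtain

$$
\log V_{k+1}-\log V_k\ge\eta_k\lambda/p_3-p_3\eta_k\gamma_k. \tag{14}
$$

*Step 4: summation.* Put $t=t_{k''}-t_{k'}$. By the Cauchy–Schwarz inequality and (7),

$$
\sum_{k'\le k<k''}\eta_k\gamma_k\le\sqrt{\frac t\lambda\cdot2F_{k'}}\lesssim\sqrt t .
$$

By (10), $\log V_{k''}$ is bounded above by a fixed power of $\Pi$. By (13), $-\log V_{k'}\lesssim1+\log(1/\varsigma)$. Summing (14) gives $t\lesssim1+\log(1/\varsigma)+\sqrt t$, and the claim follows. ∎

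### E. Proofs of the Main Results

**Proof of Theorems 2 and 4.** We bound the time at which $F_k-F^*$ reaches the relevant level. We stop the analysis at the first index with $t_k>T$, if that comes earlier. All the time bounds below are less than $T$ for large $C$, so the level is in fact reached first.

For $t_k\le T$, (10) shows that the sums

$$
\sum_{k_1\le j<k}\eta_j^2\|M_j\|^2\qquad\text{and}\qquad\sum_{k_1\le j<k}\eta_j\|R_j^{(2)}\|^2/g\qquad\text{are negligible.} \tag{15}
$$

*Setting (A).* By Lemmas 8(i) and 9, the subspace of Lemma 8(i) is aligned in case (a) at every $k\ge k_1$. Lemma 10, with $\varsigma\gtrsim1$, shows that $F_k-F^*\le\Delta$ at a time $t_k\lesssim1$.

*The case $\lambda_W>\lambda_H$, first stage.* Let $\mathcal C$ be the $K$-dimensional subspace of Lemma 8(ii). At $k_1$, it satisfies $q\ge0$ with $\kappa_1=-1$ and some $\kappa_2\in(0,1]$ with $\kappa_2\gtrsim1$.

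Under (11), $\kappa_1$ stays equal to $-1$. By (15), $\kappa_2$ stays above half its initial value. By Lemma 9, for $t_k\le T$ and $c\in\mathcal C$,

$$
|u|^2+|z_1|^2\ge|v|^2+\kappa_2|z_2|^2. \tag{16}
$$

Thus $\mathcal C$ is aligned in case (b). Since $\varsigma\gtrsim\sigma\ge e^{-\Pi}$, Lemma 10 shows that $F_k-F^*\le\lambda a\sqrt n$ at a time $t_k\lesssim1$.

We have $\lambda a\sqrt n\le F^*/(K-1)$, and (10) gives $\eta_jF_j\lesssim\eta_j\lambda$ for $j\ge k_1$. Together with Lemma 8 and the monotonicity of $F_k$, this proves Theorem 4. The bias has not been used so far.

*Setting (B), second stage.* Divide the subsequent iterations into blocks. A block that starts at $k'$ ends at the first $k''$ such that

$$
F_{k''}<F_{k'}-Ng/40\qquad\text{or}\qquad F_{k''}-F^*\le\Delta .
$$

The remaining optimality gap is at most $\lambda a\sqrt n=\beta Ng$. Hence at most $40\beta+1$ blocks occur before the level $\Delta$ is reached.

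Fix a block. Choose a $(K-1)$-dimensional subspace $\mathcal C'\subseteq\mathcal C$ on which $z_1=0$ at $k'$. By (16), it satisfies $q\ge0$ at $k'$ with $\kappa_1=1$ and the current value of $\kappa_2$.

Since $\|R^{(1)}\|^2=|\nabla_bF|^2/N$, inequality (7) gives, for $k'\le k<k''$,

$$
\sum_{k'\le j<k}\frac{4\eta_j\|R_j^{(1)}\|^2}g\le\frac{8(F_{k'}-F_k)}{Ng}\le\frac15 .
$$

Because $1/5<\log(4/3)$, (11) and (15) show that $\kappa_1\ge1/2$ for these $k$. By Lemma 9, $\mathcal C'$ is aligned in case (c) for $k'\le k<k''$.

Each iteration multiplies $|c^TU_k|$ by at least $\exp(-2\eta_k\|M_k\|)$. We can therefore take $\log(1/\varsigma)\lesssim1+t_{k'}$ in Lemma 10, which gives

$$
1+t_{k''}\lesssim1+t_{k'} .
$$

Iterating over the blocks, we find that $F_k-F^*\le\Delta$ at a time $t_k\le\Pi^{c(1+\beta)}$, where $c$ is an absolute constant independent of $C$.

*The final phase.* In both settings, the level $\Delta\le F^*$ has now been reached with $\sum_{j<k}\eta_jF_j\lesssim\Pi^{c(1+\beta)}$. From then on, Lemma 7, (7) and $F_k\asymp\lambda$ give

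$$
F_{k+1}-F^*\le(1-\eta_kF_k/p_4)(F_k-F^*)
$$

for some $p_4\lesssim1$. Theorem 2 follows by taking $C$ large. ∎

**Proof of Corollary 3.** The objective bound is Theorem 2 with $\eta_jF_j=T^{-2}$. Since $F^*\lesssim\lambda$ and $\epsilon\le1/T$, Lemma 7 applies and gives $\operatorname{dist}^2(\theta_k,\mathcal X)\lesssim\epsilon$.

On $\mathcal X$, the within-class deviations vanish, and $\Sigma_B$ has $K-1$ eigenvalues that are $\gtrsim1$. The rank of $\Sigma_B$ never exceeds $K-1$. At $\theta_k$ we therefore have $\|\Sigma_B^\dagger\|\lesssim1$ and $\operatorname{tr}\Sigma_W\lesssim\epsilon$, so $\mathcal{NC}_1\lesssim\epsilon$.

The metrics $\mathcal{NC}_2$ and $\mathcal{NC}_3$ vanish on $\mathcal X$. Their Lipschitz constants near $\mathcal X$ are $\lesssim1$, so both are $\lesssim\sqrt\epsilon$.

Finally, suppose that $\lambda_W=n\lambda_H$ with $n\ge2$ and $1\le a\le N$. Then $\nu/\mu=n$, $\nu/g\le2$ and $\beta\le2$. Hence a single $\Pi$, polynomial in $N$, $d$ and $1/\delta$, works for the whole range of $\lambda$. Taking $\sigma$ and the step constant equal to $\Pi^{-6C}$ satisfies (4) throughout this range, and Theorem 2 gives the stated bound. ∎

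**Proof of Proposition 5.** (i) Since $\mathbf 1^TR=0$, we have $W_{k+1}P^\perp=(1-\eta_k\lambda_W)W_kP^\perp$. Now use $1-x\ge e^{-2x}$ for $0\le x\le1/2$, together with (2).

(ii) Lemmas 6(i), 6(iii) and 7 do not use $g$. By Lemma 6, the accepted step satisfies $\eta_k\gtrsim1/F_k\gtrsim1/\lambda$. The acceptance condition and Lemma 7 then give $F_k-F_{k+1}\gtrsim F_k-F^*$. ∎
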